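\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\skp}[1]{\langle #1\rangle}
\newcommand{\Pfar}{P_{\rm far}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\title{Existence of $\HH^2$-Cholesky factors of linear size for BEM matrices:\\ the hyper-singular integral operator}
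\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Cholesky factor of the stabilized $N\times N$ Galerkin matrix of the hyper-singular integral operator on a closed, connected polygonal or polyhedral surface in $\R^d$, $d\in\{2,3\}$. The mesh is quasiuniform, the basis is a Lagrange basis of fixed degree, and the unknowns are ordered by geometric clustering. We show that the factor can be approximated, with relative error $\eps$ in the energy norm, by a lower triangular $\HH^2$-matrix that takes $O(N\log^{d-1}(1/\eps))$ units of storage. In particular, there are Cholesky preconditioners of size $O(N)$ with a mesh-independent condition number. We also show that, for $\log^{d-1}(1/\eps)\le N$, every $\HH^2$-factor of this accuracy on the same block partition needs this much storage, up to a constant. The results concern existence; no factorization algorithm is analyzed.
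\end{abstract}

\section{Introduction}

The boundary element method (BEM) leads to dense matrices, which in practice are stored in a compressed format. An $\HH$-matrix \cite{Hac99} of block rank $r$ takes $O(rN\log N)$ units of storage. The nested bases of $\HH^2$-matrices \cite{HKS00,Bor10b} reduce this to $O(rN)$. If the rank is allowed to vary with the size of the cluster, the Galerkin matrices of the classical integral operators can be stored in linear complexity \cite{Sau00,BLM05}. Both formats permit an approximate Cholesky factorization, which serves as a black-box preconditioner or as a direct solver.

For the hyper-singular operator, Faustmann, Melenk, and Praetorius \cite[Thm.~6.1]{FMP17} proved that the Cholesky factor $\bC$ of the stabilized Galerkin matrix $\bA$ has a blockwise rank-$r$ approximation whose relative error in the spectral norm is at most
\[
C\,\sqrt{\kappa_2(\bA)}\;N^{2/(d-1)}\,{\rm depth}(\TT)\;e^{-br^{1/(d+1)}},
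\]
where $\TT$ is the cluster tree. Even for a modest accuracy, this bound asks for $r\simeq\log^{d+1}N$ and thus for $O(N\log^{d+2}N)$ units of storage. We ask whether any of this growth belongs to the factor itself: \emph{at a given relative accuracy in the energy norm, is $\bC$ more expensive to store than $\bA$?}

The arguments for $\bA$ do not settle this. They exploit the smoothness of one fixed kernel and the regularity of both trial and test functions. The columns of $\bC$, however, belong to Gram--Schmidt functions, each of which solves a problem on a different screen, namely the part of the surface that has already been eliminated.

We show that $O(N\log^{d-1}(1/\eps))$ units of storage suffice for the accuracy $\eps$ (Theorem~\ref{th:main}), and that this is optimal in the $\HH^2$-format (Theorem~\ref{th:lower}). We assume a quasiuniform mesh, a Lagrange basis of fixed degree, and a cluster tree whose clusters have small boundaries. The last condition is not needed in \cite{FMP17}; it holds for geometric bisection on every polyhedron. The main new tool is a square function estimate that controls all the screen problems at once (Theorem~\ref{th:square}). It holds because the double layer potential is harmonic across the part of the surface that has not yet been eliminated.

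Approximability of triangular factors in the $\HH$-format was shown in \cite{Beb07,GKLB09,FMP15} for finite elements and in \cite{FMP16,FMP17} for BEM. Approximability of inverses in the $\HH^2$-format was shown in \cite{Bor10a,FMP16}. In all these bounds, either the accuracy or the rank deteriorates as $N$ grows. Spectral equivalence of $\HH$-Cholesky factors for finite elements is studied in \cite{BBB16} by means of preserved test vectors and adapted truncation thresholds. The sparse factors of \cite{SSO17} use a multiresolution ordering and have log-linear size. Optimal preconditioners of other types are well known, see, e.g., \cite{FMPR15}. B\"orm and Reimer \cite{BR14} compute $\HH^2$-Cholesky factors and observe in experiments that a rank which is constant on average suffices for preconditioning. We are not aware of an earlier proof that such factors exist.

Several ingredients are borrowed. The interpretation of Schur complements as screen problems, and the removal of the stabilization by a correction of bounded rank, come from \cite{FMP17}. The error decomposition for nested bases is that of \cite{Bor10b}. The local approximation in Section~\ref{sec:potential} iterates an interior estimate as in \cite{BH03}. The exponent $1/(d+1)$ of that technique was improved on the continuous level to $1/d$ in \cite{Ma23}, and to $1/(d-1)$ by Hauck, Ma, and Peterseim \cite{HMP26}. We need a discrete version for potentials and prove it, but we claim no novelty for the exponent. The classification of clusters in Section~\ref{sec:screens} is modeled on the good and bad cubes of \cite{NTV03}.

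Section~\ref{sec:main} states the results. Section~\ref{sec:potential} treats a single screen problem, and Section~\ref{sec:screens} sums over all of them. The factor is constructed in Section~\ref{sec:cholesky}, and the lower bound is proved in Section~\ref{sec:lower}.

\medskip
We write $\lesssim$ for $\le$ up to a constant that depends only on $\Omega$, $d$, $p$, the shape regularity and quasiuniformity of the mesh, the admissibility parameter $\eta$, and the constants in Definition~\ref{def:tree}. In Theorem~\ref{th:lower} and Section~\ref{sec:lower}, it may also depend on the stabilization parameter $\alpha$. The symbols $\gtrsim$ and $\simeq$ are used accordingly, and $B(x,s)$ is the ball with center $x$ and radius $s$.

\section{Main Results}\label{sec:main}

\subsection{Notation and setting}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polygon or polyhedron with connected boundary $\Gamma$. Let $\widetilde K$ be the double layer potential of the Laplacian and $W=-\gamma_1^{\rm int}\widetilde K$ the hyper-singular operator. We recall from \cite{SS11} that $W$ is symmetric, that $W1=0$, and that
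\begin{equation}\label{eq:slob}
\skp{Wv,v}\simeq\int_\Gamma\int_\Gamma\frac{|v(x)-v(y)|^2}{|x-y|^d}\,ds_x\,ds_y .
\end{equation}

Let $X=S^{p,1}(\mathcal T_h)$ be the space of continuous piecewise polynomials of fixed degree $p\ge1$ on a regular, shape regular, quasiuniform triangulation of $\Gamma$ with maximal element diameter $h$. We use the standard Lagrange basis $\psi_i$ with nodes $z_i$, $i\in\II=\{1,\dots,N\}$, so that $N\simeq h^{1-d}$. The coefficient vector of $v\in X$ is $\bv=(v(z_i))_{i\in\II}$, and $\mathbf 1$ denotes a vector of ones. The usual inverse estimate gives
\begin{equation}\label{eq:inverse}
\skp{Wv,v}\lesssim h^{d-2}\|\bv\|_2^2\qquad\forall v\in X .
\end{equation}
For $\alpha>0$, we set $a(u,v):=\skp{Wu,v}+\alpha\skp{u,1}\skp{v,1}$ and $\|v\|_a^2:=a(v,v)$. With $\bW_{ij}=\skp{W\psi_j,\psi_i}$ and $\mathbf m_i=\skp{\psi_i,1}$, the stabilized Galerkin matrix and its Cholesky decomposition are
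\[
\bA:=\bW+\alpha\,\mathbf m\mathbf m^T=\bC\bC^T .
\]

\subsection{Approximation of $\bC$ by $\HH^2$-matrices}

A \emph{cluster tree} $\TT$ has the root $\II$, and each cluster that is not a leaf is the disjoint union of its nonempty sons. A single son is allowed, and clusters on different levels count as distinct. We write $\TT_\ell$ for the clusters on level $\ell$, and $\tau'\preceq\tau$ if $\tau'$ is $\tau$ or a descendant of $\tau$. The unknowns are numbered such that every cluster is an interval in $\II$; the order of the sons is arbitrary. Each cluster $\tau$ has an axis-parallel box $Q_\tau$ that contains its nodes, with $Q_{\tau'}\subset Q_\tau$ for $\tau'\preceq\tau$.

\begin{definition}[regular cluster tree]\label{def:tree}
The tree is \emph{regular}, with constants $\lambda>1$, $\nu>0$, and $C_\TT\ge1$, if all leaves lie on one level $L$ and there are lengths $R_\ell=\lambda^{-\ell}R_0$ with $R_0\le C_\TT$ and $C_\TT^{-1}h\le R_L\le C_\TT h$ such that:
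\begin{enumerate}[(T1)]
\item For $\tau\in\TT_\ell$, we have $\diam Q_\tau\le R_\ell$. A ball of radius $R_\ell$ contains nodes of at most $C_\TT$ clusters of $\TT_\ell$.
\item For $\pi\in\TT_m$ and $h\le s\le R_m$, the nodes of $\pi$ that lie within distance $s$ of a node outside $\pi$ can be covered by $C_\TT(R_m/s)^{d-1-\nu}$ balls of radius $s$.
\end{enumerate}
\end{definition}

\begin{example}[geometric clustering]
Take a half-open cube that contains $\Gamma$. Halve it in the coordinate directions in turn until the boxes have size $\simeq h$, and discard boxes without nodes. Then (T1) holds with $\lambda=2^{1/d}$.

Condition (T2) holds with $\nu=1$, whatever the position of the boxes relative to $\Gamma$. Indeed, two nodes at distance at most $s$ are joined by a path in $\Gamma$ of length $\lesssim s$. If exactly one of them lies in $Q_\pi$, this path meets the relative boundary of $\Gamma\cap Q_\pi$ in $\Gamma$. The set $\Gamma\cap Q_\pi$ is a union of boundedly many convex polygons (segments if $d=2$) of diameter at most $R_m$, and their boundaries can be covered by $\lesssim(R_m/s)^{d-2}$ balls of radius $s$.
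\end{example}

\begin{definition}[far field and near field]
Fix $\eta>0$. A pair $(\tau,\sigma)\in\TT_\ell\times\TT_\ell$ is \emph{admissible} if $R_\ell\le\eta\dist(Q_\tau,Q_\sigma)$. Starting from $(\II,\II)$, we replace each inadmissible pair on a level $\ell<L$ by all pairs of sons. This yields a partition $P$ of $\II\times\II$. Its admissible blocks form the \emph{far field} $\Pfar$, and the others form the \emph{near field}.
\end{definition}

\begin{definition}[$\HH^2$-matrices]
A \emph{cluster basis} is a family of matrices $\mathbf V_\tau\in\R^{\tau\times r_\tau}$ such that $\mathbf V_\tau|_{\tau'}=\mathbf V_{\tau'}\mathbf E_{\tau'}$ for each son $\tau'$ of $\tau$, with a \emph{transfer matrix} $\mathbf E_{\tau'}$. The numbers $r_\tau$ are its \emph{ranks}. A matrix $\mathbf M$ is an \emph{$\HH^2$-matrix} if there are two cluster bases and \emph{coupling matrices} $\mathbf S_{\tau\sigma}$ with $\mathbf M|_{\tau\times\sigma}=\mathbf V_\tau\mathbf S_{\tau\sigma}\mathbf Y_\sigma^T$ for all $(\tau,\sigma)\in\Pfar$. Its \emph{storage} is the total number of entries of the leaf bases, the transfer matrices, the coupling matrices, and the near-field blocks.
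\end{definition}

From now on, $\TT$ is a regular cluster tree. The following theorem is our main result.

\begin{theorem}\label{th:main}
For every $\eps\in(0,1/2]$, there is a lower triangular $\HH^2$-matrix $\bC_\HH$ for the partition $P$ such that:
\begin{enumerate}[(i)]
\item $\|\bC^{-1}(\bC-\bC_\HH)\|_2\le\eps$, and consequently, in the sense of quadratic forms,
\begin{equation}\label{eq:equiv}
(1-\eps)^2\bA\le\bC_\HH\bC_\HH^T\le(1+\eps)^2\bA .
\end{equation}
\item The storage of $\bC_\HH$ is $\lesssim N\min\{N,\log^{d-1}(1/\eps)\}$. The same bound holds for the number of operations needed to solve a linear system with $\bC_\HH$ or $\bC_\HH^T$.
\item All ranks are $\lesssim\log^{d-1}(N/\eps)$.
\end{enumerate}
\end{theorem}

The storage bound cannot be improved, even if triangularity is given up.

\begin{theorem}\label{th:lower}
Let $\eps\in(0,1/2]$, and let $\mathbf M$ be an $\HH^2$-matrix for $P$ with $(1-\eps)^2\bA\le\mathbf M\mathbf M^T\le(1+\eps)^2\bA$. Then the storage of $\mathbf M$ is $\gtrsim N\min\{N,\log^{d-1}(1/\eps)\}$.
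\end{theorem}

\begin{remark}[preconditioners and direct solvers]
The choice $\eps=1/2$ gives a preconditioner of size $O(N)$ with condition number at most $9$. In general, if $\bA\mathbf x=\mathbf b$ and $\bC_\HH\bC_\HH^T\widetilde{\mathbf x}=\mathbf b$, then \eqref{eq:equiv} implies $\|x-\widetilde x\|_a\le6\eps\|x\|_a$ for the corresponding functions. Assertion (i) also implies $\|\bC-\bC_\HH\|_2\le\eps\|\bC\|_2$.
\end{remark}

\begin{remark}[maximal rank]
The ranks in our construction are bounded independently of $N$ only on average. We do not know whether the maximal rank can be bounded in this way.
\end{remark}

We collect some consequences of the definitions. Set $H_\ell:=\lambda^{L-\ell}\simeq R_\ell/h$ and $C_*:=2+1/\eta$. For $\tau\in\TT_\ell$, fix a node $x_\tau$ of $\tau$ and define
\[
B_\tau:=\{x\in\R^d:\dist(x,Q_\tau)<R_\ell/\eta\}\subset B(x_\tau,C_*R_\ell),\qquad
\tau^*:=\{i:|z_i-x_\tau|\le C_*R_\ell\}.
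\]
\begin{enumerate}[(P1)]
\item A ball of radius $s\ge R_\ell$ contains nodes of $\lesssim(s/R_\ell)^{d-1}$ clusters of $\TT_\ell$. Hence $|\TT_\ell|\lesssim NH_\ell^{1-d}$, the sets $B_\tau$ of one level have bounded overlap, and each cluster has boundedly many sons and occurs in boundedly many blocks of $P$. Moreover, $|\tau|\lesssim H_\ell^{d-1}$ for $\tau\in\TT_\ell$.
\item If $(\tau,\sigma)\in\Pfar$ and $\tau'\preceq\tau$, then $B_{\tau'}$ contains no node of $\sigma$.
\item If $j\notin\tau^*$, then $j\in\sigma$ for some $(\widehat\tau,\sigma)\in\Pfar$ with $\tau\preceq\widehat\tau$.
\end{enumerate}
For (P1), cover the part of $\Gamma$ in the ball by balls of radius $R_\ell$. For (P3), note that $\tau$ and the cluster of the same level containing $j$ form an admissible pair. Since $P$ is symmetric, (P2) and (P3) also hold with rows and columns exchanged.

\section{Approximation of the potential}\label{sec:potential}

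For $\phi\in X$, the potential $u=\widetilde K\phi$ has the jump $[u]:=\gamma_0^{\rm ext}u-\gamma_0^{\rm int}u=\phi$. By Green's formula,
\begin{equation}\label{eq:green}
\int_{\R^d\setminus\Gamma}\nabla u\cdot\nabla w\,dx=\skp{W\phi,[w]}
\end{equation}
for all compactly supported $w\in H^1(\R^d\setminus\Gamma)$. We define the local energy
\[
E(\phi;D):=\|\nabla\widetilde K\phi\|^2_{L^2(D\setminus\Gamma)},\qquad E(\phi):=E(\phi;\R^d)=\skp{W\phi,\phi}\le\|\phi\|_a^2 .
\]
Adding a constant to $\phi$ does not change it, since $\widetilde K1$ is piecewise constant.

\begin{definition}\label{def:screen}
Let $\tau\in\TT_\ell$. A function $\phi\in X$ \emph{solves a screen problem near $\tau$} if there are $\mu\in\R$ and a cluster $\sigma$ of level at most $\ell$ such that, for all nodes $z_i\in B_\tau$,
\begin{equation}\label{eq:screen}
\skp{W\phi,\psi_i}=\mu\skp{\psi_i,1}\quad\text{if }i<\min\sigma,\qquad\qquad\phi(z_i)=0\quad\text{if }i\ge\min\sigma .
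\end{equation}
\end{definition}

The main result of this section provides one space for all these screens.

\begin{theorem}\label{th:local}
For every cluster $\tau$ and $k\in\mathbb N$, there is a subspace $F_\tau\subset\R^\tau$ with $\dim F_\tau\lesssim k^{d-1}$ that contains $\mathbf 1$ and $\mathbf m|_\tau$ and has the following property. If $\phi$ solves a screen problem near $\tau$, then, in the Euclidean distance,
\[
\dist\big((\bW\boldsymbol\phi)|_\tau,F_\tau\big)\lesssim e^{-k}h^{(d-2)/2}E(\phi;B_\tau)^{1/2}.
\]
\end{theorem}

The proof combines the hole-filling technique of \cite{Wid71} with the following variant of Horn's inequality \cite{Hor50}.

\begin{lemma}\label{lem:det}
Let $0\le e_0\le e_1\le\dots\le e_n$ be quadratic forms on a finite-dimensional space, and let $\theta\in(0,1)$, $M\in\mathbb N$. Assume that, for each $j$, the inequality $e_{j-1}\le\theta e_j$ holds on some subspace of codimension at most $M$. Then $e_0\le\theta^{n/2}e_n$ holds on a subspace of codimension less than $2M$.
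\end{lemma}

\begin{proof}
Otherwise, $e_0-\theta^{n/2}e_n$ is positive definite on a subspace of dimension $2M$. On this subspace, all $e_j$ are positive definite and $\det e_0/\det e_n>\theta^{nM}$. On the other hand, the eigenvalues of $e_{j-1}$ relative to $e_j$ are at most $1$, and at least $M$ of them are at most $\theta$ by the min-max principle. Hence $\det e_{j-1}/\det e_j\le\theta^M$. Multiplying over $j$ gives a contradiction.
\end{proof}

We use two standard facts about Lipschitz domains. First, there are $C_P\ge1$ and $t_0>0$ with the following property. For $x\in\R^d$, $t\le t_0$, and $U\in\{\Omega,\R^d\setminus\overline\Omega\}$, a suitable local mean value $c(u)$, which is linear in $u$, satisfies
\begin{equation}\label{eq:poincare}
t^{-2}\|u-c(u)\|^2_{L^2(U\cap B(x,t))}+t^{-1}\|\gamma_0u-c(u)\|^2_{L^2(\Gamma\cap B(x,t))}\lesssim\|\nabla u\|^2_{L^2(U\cap B(x,C_Pt))}.
\end{equation}
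This is the scaled Poincar\'e and trace inequality in a Lipschitz chart. Second, each $\psi_i$ has a Lipschitz extension $\Psi_i$ to $\R^d$ that is supported in $B(z_i,2h)$ and satisfies $|\Psi_i|+h|\nabla\Psi_i|\lesssim1$. We redefine $\Psi_i$ to be zero in $\Omega$, so that $[\Psi_i]=\psi_i$.

\begin{proof}[Proof of Theorem~\ref{th:local}]
Let $\tau\in\TT_\ell$. The set $\{i:i<\min\sigma\}$ is an initial segment of $\II$ and a union of clusters of $\TT_\ell$. Only boundedly many of these clusters have nodes in $B_\tau$, so \eqref{eq:screen} takes only boundedly many different forms as $\sigma$ varies. It suffices to treat one of them, and then to add up the resulting spaces and to adjoin $\mathbf 1$ and $\mathbf m|_\tau$. Let $Z$ be the linear space of the pairs $(\phi,\mu)$ that satisfy this one set of conditions.

Set $b:=R_\ell/\eta$, $n:=\lceil c_1k\rceil$, and $t:=b/(c_2n)$. Here $c_2\ge4(C_P+6)$ is fixed so large that $t\le t_0$, and $c_1\ge1$ is chosen below. If $t<h$, then $|\tau|\lesssim k^{d-1}$ and we take $F_\tau=\R^\tau$. We may therefore assume $h\le t$.

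\emph{Step 1: one shell.}
Write $d_\tau(x):=\dist(x,Q_\tau)$, and define
\[
D_j:=\Big\{d_\tau<\frac b2+\frac{jb}{2n}\Big\},\qquad e_j(\phi,\mu):=E(\phi;D_j),\qquad j=0,\dots,n .
\]
Fix $j\ge1$, and let $\{d_\tau=\varrho\}$ be the middle surface of the shell $S:=D_j\setminus D_{j-1}$. Let $\chi$ equal $1$ for $d_\tau\le\varrho$ and $0$ for $d_\tau\ge\varrho+t$, and let it be affine in $d_\tau$ in between.

Cover the layer $T:=\{|d_\tau-\varrho|\le5t\}$ by balls of radius $t$ whose centers form a maximal $t$-separated subset of $T$. There are $\lesssim(R_\ell/t)^{d-1}\lesssim k^{d-1}$ of them. Their $C_P$-fold enlargements lie in $S$ and have bounded overlap. We impose $\mu=0$ and the vanishing of all corresponding mean values of $u=\widetilde K\phi$ in \eqref{eq:poincare}, on both sides of $\Gamma$. These are $\lesssim k^{d-1}$ linear conditions, and they imply
\begin{equation}\label{eq:shell}
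t^{-2}\|u\|^2_{L^2(T)}+t^{-1}\|\phi\|^2_{L^2(\Gamma\cap T)}\lesssim E(\phi;S)=e_j-e_{j-1}.
\end{equation}

Consider the test function
\[
w:=\chi u+\sum_i\phi(z_i)\,\big(\chi(z_i)-\chi\big)\Psi_i,\qquad [w]=\sum_i\chi(z_i)\phi(z_i)\psi_i .
\]
By \eqref{eq:screen}, only nodes $z_i\in B_\tau$ with $i<\min\sigma$ contribute to $[w]$, and therefore $\skp{W\phi,[w]}=0$. The function $(\chi(z_i)-\chi)\Psi_i$ vanishes unless $B(z_i,2h)\subset T$, and its gradient is $\lesssim1/t$. Thus $w=u$ in $D_{j-1}$ and $w=0$ outside $D_j$. From \eqref{eq:shell} and $h\le t$, we obtain
\[
\|\nabla w\|^2_{L^2(S\setminus\Gamma)}\lesssim E(\phi;S)+t^{-2}\|u\|^2_{L^2(T)}+ht^{-2}\|\phi\|^2_{L^2(\Gamma\cap T)}\lesssim e_j-e_{j-1}.
\]
Now \eqref{eq:green} gives
\[
e_{j-1}=-\int_{S\setminus\Gamma}\nabla u\cdot\nabla w\,dx\le C(e_j-e_{j-1}).
\]
This means $e_{j-1}\le\theta e_j$, where $\theta:=C/(1+C)$ does not depend on $c_1$.

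\emph{Step 2: all shells.}
Choose $c_1$ such that $\theta^{c_1/2}\le e^{-2}$. Lemma~\ref{lem:det} provides a subspace $Z_0\subset Z$ of codimension $\lesssim k^{d-1}$ on which $e_0\le e^{-2k}e_n$. Testing \eqref{eq:green} with $\sum_{i\in\tau}\xi_i\Psi_i$, which is supported in $D_0$, shows that
\[
\|(\bW\boldsymbol\phi)|_\tau\|_2\lesssim h^{(d-2)/2}E(\phi;D_0)^{1/2}.
\]
Since $e_n$ is positive semidefinite, $Z_0$ has a complement $Z_1$ in $Z$ that is $e_n$-orthogonal to $Z_0$. We set $F_\tau:=\{(\bW\boldsymbol\phi)|_\tau:(\phi,\mu)\in Z_1\}$. For $(\phi,\mu)\in Z$, the component $(\phi_0,\mu_0)$ in $Z_0$ satisfies
\[
E(\phi_0;D_0)\le e^{-2k}E(\phi_0;B_\tau)\le e^{-2k}E(\phi;B_\tau).
\]
The last two estimates prove the claim.
\end{proof}

\section{Potentials of growing screens}\label{sec:screens}

For a cluster $\sigma$, let $X_{<\sigma}:={\rm span}\{\psi_i:i<\min\sigma\}$. This space contains no nonzero constant. Hence there is a Galerkin projection $G_\sigma:X\to X_{<\sigma}$, defined by
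\[
\skp{W(v-G_\sigma v),\psi}=0\qquad\forall\psi\in X_{<\sigma},
\]
and it satisfies $G_\sigma1=0$. We need to sum the energies of $G_\sigma v$ near $\sigma$ over all clusters of a level. Bounded overlap of the sets $B_\sigma$ is not enough for this, because each term involves a different function. We obtain a uniform bound after giving less weight to the few clusters that lie close to the boundary of a much larger one.

\begin{definition}
Let $K_*:=2C_*+h/R_L$. For $m\le\ell$, a cluster $\tau\in\TT_\ell$ is \emph{$m$-interior} if all nodes in the closed ball of radius $K_*\sqrt{R_\ell R_m}$ around $x_\tau$ belong to the ancestor of $\tau$ on level $m$. The \emph{weight} of $\tau$ is
\[
\omega_\tau:=\max\big(\{1\}\cup\{R_m/R_\ell:\ m\le\ell,\ \tau\text{ is not $m$-interior}\}\big).
\]
\end{definition}

\begin{theorem}\label{th:square}
For every level $\ell$ and every $v\in X$,
\[
\sum_{\sigma\in\TT_\ell}\omega_\sigma^{-1}E(G_\sigma v;B_\sigma)\lesssim E(v).
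\]
\end{theorem}

We first check that large weights are rare. This is the only place where (T2) is used.

\begin{lemma}\label{lem:weights}
For every level $\ell$, we have $\sum_{\tau\in\TT_\ell}(1+\log\omega_\tau)^{2d-2}\lesssim NH_\ell^{1-d}$.
\end{lemma}

\begin{proof}
Let $m\le\ell$ and $s:=K_*\sqrt{R_\ell R_m}\ge h$. If $s\le R_m$, then (T2) and (P1) bound the number of clusters in $\TT_\ell$ that are not $m$-interior by a multiple of
\[
R_m^{1-d}\,(R_m/s)^{d-1-\nu}\,(s/R_\ell)^{d-1}\simeq NH_\ell^{1-d}\lambda^{-\nu(\ell-m)/2}.
\]
If $s>R_m$, then $\ell-m\lesssim1$, and the same bound follows from (P1). The claim follows since $\sum_{j\ge0}(1+j\log\lambda)^{2d-2}\lambda^{-\nu j/2}<\infty$.
\end{proof}

The next lemma says that a potential has little energy near a part of $\Gamma$ on which its density vanishes.

\begin{lemma}\label{lem:layer}
Let $m\le\ell$ and $\pi\in\TT_m$, and let $\phi\in X$ vanish at all nodes of $\pi$. Then
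\[
\sum_{\tau\in\TT_\ell,\ \tau\preceq\pi}\omega_\tau^{-1}E(\phi;B_\tau)\lesssim\lambda^{-(\ell-m)/2}E(\phi).
\]
\end{lemma}

\begin{proof}
The clusters that are not $m$-interior have $\omega_\tau^{-1}\le\lambda^{-(\ell-m)}$. By bounded overlap, they contribute $\lesssim\lambda^{-(\ell-m)}E(\phi)$.

Let $\tau$ be $m$-interior and $s:=\sqrt{R_\ell R_m}$. Since $K_*s-h\ge2C_*s$, the function $\phi$ vanishes on $\Gamma\cap B(x_\tau,2C_*s)$. The potential $u=\widetilde K\phi$ has no jump there, so by \eqref{eq:green} it is harmonic in the whole ball. As $B_\tau\subset B(x_\tau,C_*s)$, the mean value inequality for $|\nabla u|^2$ yields
\[
E(\phi;B_\tau)\lesssim(R_\ell/s)^d\,E\big(\phi;B(x_\tau,2C_*s)\big).
\]
By (P1), a point lies in $\lesssim(s/R_\ell)^{d-1}$ of these balls. The $m$-interior clusters therefore contribute $\lesssim(R_\ell/s)E(\phi)=\lambda^{-(\ell-m)/2}E(\phi)$.
\end{proof}

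\begin{proof}[Proof of Theorem~\ref{th:square}]
For a cluster $\pi$ with father $\widehat\pi$, set $w_\pi:=G_\pi v-G_{\widehat\pi}v$. This function lies in $X_{<\pi}$, so it vanishes at the nodes of $\pi$. The spaces $X_{<\pi}$ are nested, and hence $E(w_\pi)=E(G_\pi v)-E(G_{\widehat\pi}v)$.

Along the ordered clusters $\pi\in\TT_m$, the numbers $E(G_\pi v)$ are nondecreasing and bounded by $E(v)$. Moreover, $G_{\widehat\pi}$ is the projection associated with the first son of $\widehat\pi$. Since the number of sons is bounded, each increment of this sequence occurs in boundedly many of the numbers $E(w_\pi)$. Thus
\[
\sum_{\pi\in\TT_m}E(w_\pi)\lesssim E(v).
\]
Let $\sigma^m$ be the ancestor of $\sigma\in\TT_\ell$ on level $m$. From $G_\II=0$, we get $G_\sigma v=\sum_{m=1}^\ell w_{\sigma^m}$. Minkowski's inequality and Lemma~\ref{lem:layer} give
\begin{align*}
\Big(\sum_{\sigma\in\TT_\ell}\omega_\sigma^{-1}E(G_\sigma v;B_\sigma)\Big)^{1/2}
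&\le\sum_{m=1}^\ell\Big(\sum_{\pi\in\TT_m}\ \sum_{\sigma\in\TT_\ell,\ \sigma\preceq\pi}\omega_\sigma^{-1}E(w_\pi;B_\sigma)\Big)^{1/2}\\
&\lesssim\sum_{m=1}^\ell\lambda^{-(\ell-m)/4}E(v)^{1/2}\lesssim E(v)^{1/2}.\qedhere
\end{align*}
\end{proof}

\section{$\HH^2$-Cholesky decomposition}\label{sec:cholesky}

Let $q_1,\dots,q_N$ be the $a$-orthonormal basis obtained from $\psi_1,\dots,\psi_N$ by the Gram--Schmidt process. Then
\[
\bC_{ij}=a(\psi_i,q_j),\qquad(\bC^{-T})_{ij}=q_j(z_i),\qquad\|\bC^T\bv\|_2=\|v\|_a .
\]
For a cluster $\sigma$ and $\by\in\R^\sigma$, we write $q[\by]:=\sum_{j\in\sigma}y_jq_j$. This function satisfies $\|q[\by]\|_a=\|\by\|_2$, is $a$-orthogonal to $X_{<\sigma}$, and vanishes at the nodes $z_i$ with $i>\max\sigma$. We abbreviate $\bC_{\tau\sigma}:=\bC|_{\tau\times\sigma}$. Let $\Pfar^-$ be the set of far-field blocks below the diagonal; on the other far-field blocks, $\bC$ vanishes.

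Let $\delta\in(0,1/4]$ be a parameter to be fixed later. For $\tau\in\TT_\ell$, let $F_\tau$ be the space of Theorem~\ref{th:local} for the order
\begin{equation}\label{eq:order}
k_\tau:=\big\lceil\log(\omega_\tau H_\ell^2/\delta)\big\rceil,\qquad\text{so that}\qquad e^{-k_\tau}\le\delta\,H_\ell^{-2}\,\omega_\tau^{-1/2}.
\end{equation}
For $v\in X$, let $\overline v_\tau$ be the arithmetic mean of the values $v(z_i)$, $i\in\tau^*$, and define
\[
\osc_\tau(v)^2:=h^{d-2}\sum_{i\in\tau^*}|v(z_i)-\overline v_\tau|^2 .
\]

\begin{lemma}\label{lem:osc}
For every level $\ell$ and $v\in X$, we have $\sum_{\tau\in\TT_\ell}\osc_\tau(v)^2\lesssim H_\ell E(v)$.
\end{lemma}

\begin{proof}
The set $S:=\Gamma\cap B(x_\tau,C_*R_\ell+2h)$ has diameter $\lesssim R_\ell$ and measure $\simeq R_\ell^{d-1}$. With the mean value $c$ of $v$ over $S$, we have
\[
h\osc_\tau(v)^2\lesssim\|v-c\|^2_{L^2(S)}\le\frac1{|S|}\int_S\int_S|v(x)-v(y)|^2\lesssim R_\ell\int_S\int_S\frac{|v(x)-v(y)|^2}{|x-y|^d}.
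\]
These sets have bounded overlap, and \eqref{eq:slob} completes the proof.
\end{proof}

\subsection{Block columns and block rows}

For a cluster $\sigma$, let $\mathcal F(\sigma)$ be the union of all $\tau$ such that $(\tau,\widehat\sigma)\in\Pfar^-$ for some $\widehat\sigma\succeq\sigma$. This union is disjoint. We define $\mathbf T_\sigma:\R^N\to\R^\sigma$ and a subspace of $\R^\sigma$ by
\[
\mathbf T_\sigma\bv:=(\bC|_{\mathcal F(\sigma)\times\sigma})^T\,\bv|_{\mathcal F(\sigma)},\qquad
F'_\sigma:=\bC_{\sigma\sigma}^{-1}F_\sigma+{\rm span}\big\{\mathbf T_\sigma\mathbf 1,\ (\skp{q_j,1})_{j\in\sigma}\big\}.
\]

\begin{lemma}[block columns]\label{lem:col}
For every level $\ell$ and $v\in X$,
\[
\sum_{\sigma\in\TT_\ell}\dist(\mathbf T_\sigma\bv,F'_\sigma)^2\lesssim\delta^2H_\ell^{-2}E(v).
\]
\end{lemma}

\begin{proof}
Fix $\sigma\in\TT_\ell$. Using the basis expansion, split $v-\overline v_\sigma=v^<+v^n+v^f$. Here $v^<$ collects the indices $i<\min\sigma$, $v^f$ collects those in $\mathcal F(\sigma)$, and $v^n$ collects the rest. By (P3), the remaining indices lie in $\sigma^*$, so \eqref{eq:inverse} gives $E(v^n)\lesssim\osc_\sigma(v)^2$.

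Set $\phi:=v^f-G_\sigma v^f$. By (P2), $v^f$ vanishes at the nodes in $B_\sigma$. Hence $\phi$ solves a screen problem near $\sigma$ with $\mu=0$. From $G_\sigma v^<=v^<$ and $G_\sigma1=0$, we get
\[
\phi=v-\overline v_\sigma-G_\sigma v-(v^n-G_\sigma v^n).
\]
Since $E(v^n-G_\sigma v^n)\le E(v^n)$, it follows that
\begin{equation}\label{eq:state}
E(\phi;B_\sigma)\lesssim E(v;B_\sigma)+E(G_\sigma v;B_\sigma)+\osc_\sigma(v)^2 .
\end{equation}

Let $\mathbf f:=(\bW\boldsymbol\phi)|_\sigma$ and $j\in\sigma$. The function $q_j$ is $a$-orthogonal to $X_{<\sigma}$, while $\skp{W\phi,\psi_i}=0$ for $i<\min\sigma$. Therefore
\[
\big(\mathbf T_\sigma(\bv-\overline v_\sigma\mathbf 1)\big)_j=a(v^f,q_j)=a(\phi,q_j)=\sum_{i\in\sigma}f_i\,q_j(z_i)+\alpha\skp{\phi,1}\skp{q_j,1}.
\]
The sum on the right is $(\bC_{\sigma\sigma}^{-1}\mathbf f)_j$. Let $\mathbf g$ be the component of $\mathbf f$ orthogonal to $F_\sigma$. Then $\dist(\mathbf T_\sigma\bv,F'_\sigma)\le\|\bC_{\sigma\sigma}^{-1}\mathbf g\|_2$.

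Take a unit vector $\by\in\R^\sigma$ and set $w:=q[\by]$, so that $E(w)\le1$. Since $\mathbf g\perp\mathbf 1$, Lemma~\ref{lem:osc} and Theorem~\ref{th:local} give
\[
\by\cdot\bC_{\sigma\sigma}^{-1}\mathbf g=\sum_{i\in\sigma}g_i\big(w(z_i)-\overline w_\sigma\big)\le\|\mathbf g\|_2\,h^{(2-d)/2}\osc_\sigma(w)\lesssim e^{-k_\sigma}H_\ell^{1/2}E(\phi;B_\sigma)^{1/2}.
\]
With \eqref{eq:order} and \eqref{eq:state}, the sum in the lemma is thus bounded by a multiple of
\[
\delta^2H_\ell^{-3}\sum_{\sigma\in\TT_\ell}\omega_\sigma^{-1}\Big(E(v;B_\sigma)+E(G_\sigma v;B_\sigma)+\osc_\sigma(v)^2\Big).
\]
We estimate the three terms by bounded overlap, Theorem~\ref{th:square}, and Lemma~\ref{lem:osc}, respectively.
\end{proof}

\begin{lemma}[block rows]\label{lem:row}
Let $(\tau,\sigma)\in\Pfar^-$ be a block on level $m$. For $\ell\ge m$ and $\by\in\R^\sigma$,
\[
\sum_{\tau'\in\TT_\ell,\ \tau'\preceq\tau}\dist(\bC_{\tau'\sigma}\by,F_{\tau'})^2\lesssim\delta^2H_\ell^{-4}\,h^{d-2}\,\lambda^{-(\ell-m)/2}\|\by\|_2^2 .
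\]
\end{lemma}

\begin{proof}
Let $w:=q[\by]$. Then $\bC_{\tau'\sigma}\by=(\bW\mathbf w)|_{\tau'}+\alpha\skp{w,1}\mathbf m|_{\tau'}$, and the last term lies in $F_{\tau'}$. By (P2), $B_{\tau'}$ contains no node of $\sigma$. Hence $w$ solves a screen problem near $\tau'$ with $\mu=-\alpha\skp{w,1}$. Theorem~\ref{th:local} and \eqref{eq:order} bound the term for $\tau'$ by a multiple of $\delta^2H_\ell^{-4}h^{d-2}\omega_{\tau'}^{-1}E(w;B_{\tau'})$. Since $\tau$ comes after $\sigma$, the function $w$ vanishes at the nodes of $\tau$. The claim follows from Lemma~\ref{lem:layer} and $E(w)\le\|\by\|_2^2$.
\end{proof}

\subsection{Existence of the $\HH^2$-Cholesky decomposition}

We turn the spaces $F_\tau$ into nested spaces $\mathcal V_\tau\subset\R^\tau$, with orthogonal projections $\Pi_\tau$, by working upwards from the leaves. For a leaf, we set $\mathcal V_\tau:=\R^\tau$ and $\Delta_\tau:=0$. For any other cluster, let $\Pi_\tau^+$ be the direct sum of the projections of its sons, and set
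\[
\mathcal V_\tau:=\Pi_\tau^+F_\tau,\qquad\Delta_\tau:=\Pi_\tau^+-\Pi_\tau .
\]
Bases of the spaces $\mathcal V_\tau$ form a cluster basis. Since $\mathcal V_\tau$ lies in the range of $\Pi_\tau^+$, the matrix $\Delta_\tau$ is an orthogonal projection, and it annihilates $F_\tau$. With extension by zero understood, we obtain
\begin{equation}\label{eq:tele}
I-\Pi_\tau=\sum_{\tau'\preceq\tau}\Delta_{\tau'},\qquad\qquad\|\Delta_\tau\mathbf x\|_2\le\dist(\mathbf x,F_\tau)\quad\forall\mathbf x\in\R^\tau .
\end{equation}
In the same way, the spaces $F'_\sigma$ yield $\mathcal V'_\sigma$, $\Pi'_\sigma$, and $\Delta'_\sigma$. We define the lower triangular $\HH^2$-matrix $\bC_\HH$ by
\[
\bC_\HH|_{\tau\times\sigma}:=\begin{cases}\Pi_\tau\bC_{\tau\sigma}\Pi'_\sigma&\text{if }(\tau,\sigma)\in\Pfar^-,\\ \bC_{\tau\sigma}&\text{for all other }(\tau,\sigma)\in P.\end{cases}
\]

\begin{proof}[Proof of Theorem~\ref{th:main}]
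\emph{Proof of (i):}
For $v\in X$ and $\by\in\R^N$, we have $\bv^T(\bC-\bC_\HH)\by=J_1+J_2$, where
\[
J_1:=\sum_{(\tau,\sigma)\in\Pfar^-}\bv|_\tau^T\,\bC_{\tau\sigma}(I-\Pi'_\sigma)\,\by|_\sigma,\qquad
J_2:=\sum_{(\tau,\sigma)\in\Pfar^-}\bv|_\tau^T\,(I-\Pi_\tau)\bC_{\tau\sigma}\Pi'_\sigma\,\by|_\sigma .
\]
By \eqref{eq:tele} and the definition of $\mathcal F(\sigma)$,
\[
J_1=\sum_{\ell=0}^L\sum_{\sigma\in\TT_\ell}(\Delta'_\sigma\mathbf T_\sigma\bv)\cdot\by|_\sigma .
\]
The Cauchy--Schwarz inequality on each level and Lemma~\ref{lem:col} give
\[
|J_1|\lesssim\delta\sum_{\ell=0}^LH_\ell^{-1}E(v)^{1/2}\|\by\|_2\lesssim\delta\,E(v)^{1/2}\|\by\|_2 .
\]
Similarly, $J_2=\sum_{m\le\ell}J_2^{m\ell}$, where
\[
J_2^{m\ell}:=\sum_{\substack{(\tau,\sigma)\in\Pfar^-\\ \tau\in\TT_m}}\ \sum_{\substack{\tau'\in\TT_\ell\\ \tau'\preceq\tau}}(\Delta_{\tau'}\bv|_{\tau'})\cdot\big(\Delta_{\tau'}\bC_{\tau'\sigma}\Pi'_\sigma\by|_\sigma\big).
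\]
Since $\mathbf 1\in F_{\tau'}$, the first factor has norm at most $h^{(2-d)/2}\osc_{\tau'}(v)$. By (P1), each $\tau'$ and each $\sigma$ occurs in boundedly many of the blocks on level $m$. The Cauchy--Schwarz inequality, Lemma~\ref{lem:osc}, and Lemma~\ref{lem:row} applied to $\Pi'_\sigma\by|_\sigma$ therefore yield
\[
|J_2^{m\ell}|\lesssim\delta\,H_\ell^{-3/2}\lambda^{-(\ell-m)/4}E(v)^{1/2}\|\by\|_2 .
\]
The sums over $m$ and $\ell$ are geometric. Using $E(v)^{1/2}\le\|\bC^T\bv\|_2$, we arrive at
\[
|\bv^T(\bC-\bC_\HH)\by|\le C_1\delta\,\|\bC^T\bv\|_2\|\by\|_2
\]
with a constant $C_1\ge2$ that does not depend on $\delta$. The choice $\delta:=\eps/C_1$ proves the first assertion. It implies $\big|\,\|\bC_\HH^T\bv\|_2-\|\bC^T\bv\|_2\big|\le\eps\|\bC^T\bv\|_2$, which is \eqref{eq:equiv}.

\emph{Proof of (ii):}
Let $r_\tau:=\dim\mathcal V_\tau+\dim\mathcal V'_\tau\lesssim\min\{|\tau|,k_\tau^{d-1}\}$. The leaf bases and the near field take $\lesssim N$ units of storage. By (P1), the transfer and coupling matrices take $\lesssim\sum_\tau r_\tau^2$ units.

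Set $k:=\log(1/\eps)$. The bound $r_\tau\lesssim|\tau|$ shows that level $\ell$ contributes $\lesssim NH_\ell^{d-1}$. The sum over all levels is thus $\lesssim N^2$, and the sum over the levels with $H_\ell\le k$ is $\lesssim Nk^{d-1}$. For $H_\ell>k$, we use
\[
k_\tau\lesssim k\,\big(1+\log(H_\ell/k)\big)(1+\log\omega_\tau).
\]
By Lemma~\ref{lem:weights}, these levels contribute at most a multiple of
\[
Nk^{2d-2}\sum_{\ell:\,H_\ell>k}H_\ell^{1-d}\big(1+\log(H_\ell/k)\big)^{2d-2}\lesssim Nk^{d-1}.
\]

To solve $\bC_\HH\mathbf x=\mathbf b$, we traverse the tree depth first, in the order of the unknowns. On entering $\tau$, all coefficients $\widehat{\mathbf x}_\sigma=\mathbf Y_\sigma^T\mathbf x|_\sigma$ with $(\tau,\sigma)\in\Pfar^-$ are known. We add the vectors $\mathbf S_{\tau\sigma}\widehat{\mathbf x}_\sigma$ to the coefficients transferred from the father. At a leaf, we subtract the far-field and near-field contributions from $\mathbf b|_\tau$ and solve with the diagonal block. On leaving $\tau$, we compute $\widehat{\mathbf x}_\tau$ from the sons, or directly if $\tau$ is a leaf. Each stored entry is used at most once. For $\bC_\HH^T$, the order is reversed.

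\emph{Proof of (iii):}
We have $\omega_\tau H_\ell\le R_0/R_L\lesssim N$, and hence $k_\tau\lesssim\log(N/\eps)$.
\end{proof}

\section{Optimality of the storage bound}\label{sec:lower}

We show that blocks of $\bA$ on a flat face have large numerical rank, even if their clusters are only $O(\log(1/\eps))$ elements wide. Throughout, $n:=d-1$. We use the following result of Madych and Nelson.

\begin{lemma}[{\cite[Lemma~1]{MN92}}]\label{lem:MN}
There is a constant $\gamma_n$ with the following property. Let a cube $Q\subset\R^n$ be divided into $q^n$ equal subcubes, where $q\ge\gamma_n(K+1)$, and let $Y$ contain one point of each subcube. Then every real polynomial $f$ of degree at most $K$ satisfies $\sup_Q|f|\le e^{2n\gamma_n(K+1)}\max_Y|f|$.
\end{lemma}

For $k\in\mathbb N$ and $\kappa\in(0,1/8]$, we set
\[
K:=3nk,\qquad q:=\lceil\gamma_n(K+1)\rceil,\qquad b:=4qh,\qquad D:=b/\kappa .
\]
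A \emph{test pair} consists of two $n$-dimensional cubes $Q_1$, $Q_2$ of side length $b$ in the interior of one face of $\Gamma$, where $Q_2$ is the translate of $Q_1$ by the distance $D$ along one of its sides.

\begin{lemma}\label{lem:rank}
For every sufficiently small $\kappa$, there is a constant $C_2>1$ such that the following holds. Let $\eps\le\min\{1/2,C_2^{-k}\}$, and let $\widetilde\bA$ be symmetric with $(1-\eps)^2\bA\le\widetilde\bA\le(1+\eps)^2\bA$. Then, for every test pair, the submatrix of $\widetilde\bA$ for the nodes in $Q_1$ and $Q_2$ has rank at least $k^n-1$.
\end{lemma}

\begin{proof}
In this proof, $C_0$ denotes constants that depend only on $d$. We allow complex-valued functions and extend all bilinear forms bilinearly.

\emph{Step 1: the kernel.}
Identify the plane of the face with $\mathbb C$ for $d=3$, and its line with $\R$ for $d=2$, such that the centers of $Q_1$ and $Q_2$ are $0$ and $D$. For $x\in Q_1$ and $y\in Q_2$, set $s:=x/D$ and $t:=(D-y)/D$, so that $|s|,|t|\le\kappa$. Write $\mathbf s=(s,\overline s)$ for $d=3$ and $\mathbf s=s$ for $d=2$, and define $\mathbf t$ likewise. On the face, the kernel of $W$ is $-c_d|x-y|^{-d}$ with $c_d>0$. With $\beta:=d/n\in\{3/2,2\}$, we have
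\[
|x-y|^{-d}=D^{-d}g(\mathbf s,\mathbf t),\qquad g(\mathbf s,\mathbf t):=\prod_{i=1}^n(1-s_i-t_i)^{-\beta}.
\]
For a power series $f$ in one variable, let $\Lambda_jf$ be the coefficient of $\zeta^j$ in $(1+\zeta)^{-\beta}f(\zeta/(1+\zeta))$. This is a linear combination of the Taylor coefficients of $f$ of order at most $j$, with weights of absolute sum at most $2^{j+1}$. For $\mathbf j\in\{0,\dots,k-1\}^n$, let $\Lambda_{\mathbf j}$ be the tensor product of these functionals. The identity
\[
(1+\zeta)^{-\beta}(1+\xi)^{-\beta}\Big(1-\frac\zeta{1+\zeta}-\frac\xi{1+\xi}\Big)^{-\beta}=(1-\zeta\xi)^{-\beta}
\]
shows that the $k^n\times k^n$ matrix $\mathbf D:=\big((\Lambda_{\mathbf j}\otimes\Lambda_{\mathbf l})g\big)_{\mathbf j,\mathbf l}$ is diagonal, with diagonal entries at least $1$.

\emph{Step 2: discrete densities.}
The coefficients of a polynomial of degree at most $K$ are bounded by $C_0^K$ times its maximum on the unit cube. By scaling, every polynomial $f$ in $\mathbf s$ of degree at most $K$ thus satisfies
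\[
|\Lambda_{\mathbf j}f|\le C_0^K\kappa^{-nk}\sup_{Q_1}|f| .
\]
Each of the $q^n$ subcubes of $Q_1$ has side length $4h$ and hence contains the support of a piecewise linear hat function $\chi_i\in X$. We normalize it by $\int\chi_i=1$. For real $f$, the integral $\int f\chi_i$ is a value of $f$ in that subcube. Lemma~\ref{lem:MN}, applied to the real and imaginary parts, gives $\sup_{Q_1}|f|\le C_0^K\max_i|\int f\chi_i|$.

By the Hahn--Banach theorem, there is a function $u_{\mathbf j}=\sum_ic_i\chi_i$ with
\[
\sum_i|c_i|\le M:=C_0^K\kappa^{-nk},\qquad\int f\,u_{\mathbf j}=\Lambda_{\mathbf j}f\quad\text{for all $f$ of degree at most $K$}.
\]
We construct $v_{\mathbf l}$ on $Q_2$ in the same way. By \eqref{eq:inverse}, $\|u_{\mathbf j}\|_a+\|v_{\mathbf l}\|_a\lesssim Mh^{-d/2}$.

\emph{Step 3: perturbation.}
Let $g_K$ be the Taylor polynomial of $g$ of total degree $K$. Since $K\ge2nk$, we have $\iint g_Ku_{\mathbf j}v_{\mathbf l}=\mathbf D_{\mathbf j\mathbf l}$. The function $g$ is holomorphic and bounded for $|s_i|,|t_i|\le1/4$, so $|g-g_K|\le C_0(4\kappa)^K$ on $Q_1\times Q_2$. Hence, for small $\kappa$,
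\[
\big|c_d^{-1}D^d\skp{Wu_{\mathbf j},v_{\mathbf l}}+\mathbf D_{\mathbf j\mathbf l}\big|\le C_0(4\kappa)^KM^2\le(C_0\kappa)^{nk}\le\tfrac14k^{-n}.
\]
Next, $D/h\lesssim k/\kappa$ implies
\[
c_d^{-1}D^d\,|\mathbf u_{\mathbf j}^T(\widetilde\bA-\bA)\bv_{\mathbf l}|\le3\eps\,c_d^{-1}D^d\|u_{\mathbf j}\|_a\|v_{\mathbf l}\|_a\lesssim\eps M^2(k/\kappa)^d .
\]
The left-hand side is at most $\frac14k^{-n}$ if $\eps\le C_2^{-k}$ and $C_2$ is large. The matrix with entries $-c_d^{-1}D^d\,\mathbf u_{\mathbf j}^T(\widetilde\bA-\alpha\mathbf m\mathbf m^T)\bv_{\mathbf l}$ then differs from $\mathbf D$ by at most $1/2$ in the spectral norm, so it has rank $k^n$. Removing the rank-one term proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Fix $\kappa$ as in Lemma~\ref{lem:rank} with $1/\kappa>2C_*+4$, and set $k:=\lfloor c\min\{\log(1/\eps),1/h\}\rfloor$. Choose $k_0\ge2$ such that $k\ge k_0$ implies $b\ge R_L$. For $k<k_0$, the claim holds because the near field contains the diagonal. For $k\ge k_0$ and a sufficiently small constant $c>0$, we have $\eps\le C_2^{-k}$ and $b\le R_0$, and a fixed face contains $\gtrsim D^{-n}\simeq Nk^{-n}$ test pairs at mutual distance at least $D$.

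Choose the level $\ell$ with $R_\ell\le b<\lambda R_\ell$, and let $\mathcal V_\tau$ be the range of the row basis $\mathbf V_\tau$ of $\mathbf M$. For a test pair and $i=1,2$, let $\mathcal S_i$ be the set of clusters in $\TT_\ell$ with a node in $Q_i$. By (P1), $|\mathcal S_i|\lesssim1$. By (P3) and the nestedness of the basis, the column $\mathbf M|_{\tau\times\{j\}}$ lies in $\mathcal V_\tau$ whenever $j\notin\tau^*$. The choice of $\kappa$ ensures $\tau_1^*\cap\tau_2^*=\emptyset$ for $\tau_1\in\mathcal S_1$ and $\tau_2\in\mathcal S_2$.

Write the submatrix of $\mathbf M\mathbf M^T$ for $\bigcup\mathcal S_1$ and $\bigcup\mathcal S_2$ as a sum of outer products of columns of $\mathbf M$. In each term, the left factor lies in $\bigoplus_{\tau\in\mathcal S_1}\mathcal V_\tau$ or the right factor lies in $\bigoplus_{\tau\in\mathcal S_2}\mathcal V_\tau$. Lemma~\ref{lem:rank} therefore gives
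\[
k^n-1\le\sum_{\tau\in\mathcal S_1\cup\mathcal S_2}\dim\mathcal V_\tau .
\]
Thus each test pair yields a cluster with $\dim\mathcal V_\tau\gtrsim k^n$, and different test pairs yield different clusters. The transfer matrices of the sons of $\tau$ have at least $(\dim\mathcal V_\tau)^2$ entries in total. If $\tau$ is a leaf, the same is true of its basis matrix. The storage is therefore
\[
\gtrsim Nk^{-n}k^{2n}\simeq N\min\{N,\log^{d-1}(1/\eps)\}.\qedhere
\]
\end{proof}

\end{document}
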